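\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\newtheorem*{definition}{Definition}
\newtheorem*{assumption}{Standing Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\PLs}{PL\textsuperscript{*}}

\begin{document}
\title{The Expected Loss of Small-Step Stochastic Adagrad on Noiseless Regression
Is $\exp(-\Theta(\sqrt t))$ from Dimension Three On}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adagrad is generalized mirror descent with a time-dependent mirror, and proofs of
linear convergence in that framework assume that the mirror is bounded. With sampled
gradients the mirror is random. We ask how large it can become, and we use the answer
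to find the rate at which the expected loss decays. For convex losses satisfying the
\PLs{} inequality in dimension at most two, a small fixed learning rate gives linear
convergence in expectation. In every dimension $d\ge3$ this fails for noiseless linear
regression on typical large data sets: for all sufficiently small learning rates, the
limiting mirror has a tail of exactly exponential order, and the expected loss after
$t$ steps is $\exp(-\Theta(\sqrt t))$. Reaching accuracy $\varepsilon$ with failure
probability $p\ge\varepsilon$ takes $\Theta(\log\frac1\varepsilon\log\frac1p)$ steps,
whereas for SGD and Adagrad-Norm the two logarithms add. For all convex \PLs{} problems
we prove an upper bound that matches up to a factor $\sqrt{\log t}$ in the exponent.
Lastly, a learning rate that grows with the mirror restores linear convergence on
generic data in every dimension.
\end{abstract}

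\section{Introduction}
Under interpolation and the Polyak-Lojasiewicz (PL) inequality, every sufficiently small
fixed learning rate makes the expected loss of stochastic gradient descent (SGD) decay
geometrically \cite{BBM}. Radhakrishnan, Belkin, and Uhler \cite{RBU} carried PL-based
analysis over to stochastic generalized mirror descent,
\[
\phi^{(t)}(w_{t+1})=\phi^{(t)}(w_t)-\eta\nabla f_{i_t}(w_t),
\]
whose main time-dependent instance is Adagrad \cite{DHS}. Their rates are governed by
bounds $\alpha_l I\preceq \mathbf J_{\phi^{(t)}}\preceq\alpha_u I$ on the Jacobian of the
mirror. They prove the stochastic theorem for a fixed mirror, propose applying it to
Adagrad, and test the resulting learning rates on noiseless linear regression.

Adagrad builds its mirror from the samples that it has drawn. To bound the
\emph{expected} loss in this way, a single $\alpha_u$ must therefore serve for every order
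in which the samples may arrive. \emph{Does such an $\alpha_u$ exist? If not, how large
does the mirror become, and what is the true rate?} Our answers are as follows.

\begin{enumerate}
\item Under the \PLs{} inequality alone, the mirror converges almost surely, and the
probability that its limit exceeds $\eta h$ is at most $\exp(-ch/\log h)$. For regression
on generic data with a small learning rate, the logarithm can be removed
(Theorem~\ref{thm:tail}).
\item For convex losses and small learning rates, the expected loss is at most
$\exp(-c\sqrt{t/\log t})$, and at most $\exp(-c\sqrt t)$ for generic regression. It
decays linearly if $d\le2$ or if the initial point is close to a solution
(Theorem~\ref{thm:upper}).
\item For $d\ge3$, on every sufficiently rich data set and for all small learning rates,
some order of the samples drives both the mirror and the loss to infinity linearly in $t$
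(Theorem~\ref{thm:lower}). This yields our main result, that the expected loss is
$\exp(-\Theta(\sqrt t))$ (Corollary~\ref{cor:rate}).
\item A small multiple of the increasing learning rate proposed in \cite{RBU} gives linear
convergence in expectation on generic data in every dimension
(Theorem~\ref{thm:increasing}).
\end{enumerate}

\section{Related Work}
The closest positive result is due to Xie, Wu, and Ward \cite{XWW} and concerns
Adagrad-Norm, whose mirror is a scalar. For convex interpolating losses with a strongly
convex average and a small learning rate, they bound the mirror deterministically and
obtain the iteration complexity $O(\log\frac1{\varepsilon p})$. We show that both
conclusions fail for the coordinate-wise method when $d\ge3$.

For coordinate-wise stochastic Adagrad, Vaswani et al.\ \cite{VLK} prove an $O(1/t)$ rate
under convexity and interpolation, assuming bounded iterates. Hong and Lin \cite{HL} need
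no such assumption and prove high-probability stationarity rates for smooth losses. Their
bound on the loss along the trajectory grows polylogarithmically with the horizon. Under
\PLs{}, our Theorem~\ref{thm:tail} is uniform in time. With full gradients, Adagrad has
convergent iterates on smooth convex functions \cite{TP}, and it converges linearly under
the conditions of \cite[Corollaries 1 and 2]{RBU}.

The negative results that we know of rely on adversarial linear losses or on persistent
noise. Orabona and P\'al \cite{OP} show that mirror descent with Adagrad-type learning
rates can have superlinear regret on unbounded domains. Attia and Koren \cite{AK} and Ou
and Wang \cite{OW} give lower bounds driven by rare large noise. In our setting the data set
is finite, the labels are exact, and the sampling is uniform.

Several ingredients of our proofs come from earlier work. We decorrelate the gradient from
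the mirror with the proxy step size of Ward, Wu, and Bottou \cite{WWB}, in the form used in
\cite{HL}, and then apply a self-normalized inequality of the kind studied in \cite{BT}.
Paying for changes of the metric with the product of Adagrad's accumulators is an idea from
the deterministic analysis of Liu et al.\ \cite{LNEN}. Rotating a vector by many projections
\cite{KM} and inducting on the number of active subspaces \cite{GT} are familiar devices in
the theory of products of projections.

\section{Algorithm Description and Preliminaries}
Let $f=\frac1n\sum_{i=1}^nf_i$ with $f_i:\R^d\to\R$. Products, quotients, and powers of
vectors are taken coordinate-wise, and $\|\cdot\|$ is the Euclidean or operator norm. Given
$\eta,b>0$, \textbf{Adagrad} starts from $w_0$ and $H_0=b\mathbf 1$ and iterates
\begin{equation}\label{eq:ada}
g_t=\nabla f_{i_t}(w_t),\qquad H_{t+1}^2=H_t^2+g_t^2,\qquad
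w_{t+1}=w_t-\eta\,g_t/H_{t+1}.
\end{equation}
Its mirror is $\phi^{(t)}(w)=H_{t+1}w$. We call a sequence $(i_t)$ an \emph{order}.
Probabilities and expectations refer to independent uniform indices, and $\E_t$ is the
expectation given $i_0,\dots,i_{t-1}$. We measure the mirror by
\[
s_t=\|H_t\|,\qquad s_\infty=\lim_t s_t,\qquad D_t=\prod_{j=1}^dH_{t,j}.
\]
Note that $s_{t+1}^2=s_t^2+\|g_t\|^2$ and $\|w_{t+1}-w_t\|\le\eta\sqrt d$.

\begin{assumption}
Each $f_i$ is non-negative and has an $L$-Lipschitz gradient, and $f$ is $\mu$-\PLs{}, that
is, $\frac12\|\nabla f\|^2\ge\mu f$ on $\R^d$. Moreover $f(w_0)>0$.
\end{assumption}

These are the conditions on the loss in \cite[Theorem 3]{RBU}. It is standard
\cite{KNS,Nes} that they imply $\mu\le L$, that $W=\{f=0\}$ is non-empty, and that
\begin{equation}\label{eq:facts}
\|\nabla f_i(w)\|^2\le2Lf_i(w)\le L^2\dist(w,W)^2,\qquad
f(w)\ge\tfrac\mu2\dist(w,W)^2.
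\end{equation}
We write $R=\dist(w_0,W)$.

\begin{definition}
\emph{Noiseless regression} is the case $f_i(w)=\frac12\langle x_i,w-w^*\rangle^2$. We call
the data \emph{dense} if no entry $x_{ij}$ is zero.
\end{definition}

Here we take $L=\max_i\|x_i\|^2$, and $\mu$ is the smallest non-zero eigenvalue of
$\frac1n\sum_ix_ix_i^T$. For dense data put $\chi=\max_{i,j}\|x_i\|/|x_{ij}|\ge\sqrt d$.
Since $g_t$ is a multiple of $x_{i_t}$, every order satisfies
\begin{equation}\label{eq:dense}
s_t/\chi\le H_{t,j}\le s_t .
\end{equation}

The letters $c,C$ denote positive constants that may change from line to line. They depend
only on $n,d,L,\mu$ and, when there are data, on the vectors $x_i$. They never depend on
$\eta$, $b$, or $w_0$. The threshold implicit in phrases such as ``for large $t$'' may
depend on everything.

Our first lemma uses the norms
\[
|v|_t^2=\frac1{D_t}\sum_jH_{t,j}v_j^2 .
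\]
The $j$-th weight equals $1/\prod_{k\ne j}H_{t,k}$. Hence
\begin{equation}\label{eq:norms}
|v|_{t+1}\le|v|_t,\qquad
s_t^{1-d}\|v\|^2\le|v|_t^2\le(\min_jH_{t,j})^{1-d}\|v\|^2 .
\end{equation}

\begin{lemma}\label{lem:fejer}
If $f_{i_t}$ is convex, $f_{i_t}(z)=0$, and $\eta\le b/L$, then
\[
|w_{t+1}-z|_{t+1}^2\le|w_t-z|_{t+1}^2-2\eta f_{i_t}(w_t)/D_{t+1}.
\]
\end{lemma}
\begin{proof}
Expanding the square gives
\[
D_{t+1}\big(|w_{t+1}-z|_{t+1}^2-|w_t-z|_{t+1}^2\big)
\le-2\eta\langle g_t,w_t-z\rangle+\eta^2\|g_t\|^2/b .
\]
Convexity and smoothness give
$\langle g_t,w_t-z\rangle\ge f_{i_t}(w_t)+\|g_t\|^2/(2L)$ \cite[Theorem 2.1.5]{Nes}.
\end{proof}

The second lemma records that a large mirror slows all later progress.

\begin{lemma}\label{lem:slow}
If $\min_jH_{T,j}\ge h\ge2\eta L$, then for every continuation of the order and all
$t\ge T$,
\[
\dist(w_t,W)\ge(1-\eta L/h)^{t-T}\dist(w_T,W),\qquad
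f(w_t)\ge\tfrac\mu L\,e^{-4\eta Lt/h}f(w_T).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:facts}, step $k\ge T$ has length at most $(\eta L/h)\dist(w_k,W)$. This gives
the first bound. The second follows from \eqref{eq:facts} and $1-x\ge e^{-2x}$ on
$[0,\frac12]$.
\end{proof}

\section{Sufficient Conditions for Convergence in Expectation}
We first bound the probability that the mirror is large. We then show that the loss
contracts for as long as the mirror is small.

\subsection{Tail Bounds for the Mirror}
Part (a) below requires neither convexity nor a small learning rate.

\begin{theorem}\label{thm:tail}
For large $h$:
\begin{enumerate}
\item[(a)] $\PP(s_\infty>\eta h)\le\exp(-ch/\log h)$;
\item[(b)] $\PP(s_\infty>\eta h)\le\exp(-ch)$ for noiseless regression on dense data with
$\eta\le b/L$.
\end{enumerate}
The same bounds hold for $\PP(\sup_tf(w_t)>\eta^2h)$.
\end{theorem}

The proof is in Appendix~\ref{app:tail}. It shows that the drift and the squared increments
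of $f(w_t)+\frac{\eta\mu}{2L}s_t$ are both controlled by the increments of $\log D_t$. The
total increase of $\log D_t$ produces the logarithm in (a). To remove it, we show that the
loss cannot be large until the mirror is large. This is the content of the next lemma,
proved in Appendix~\ref{app:growth}.

\begin{lemma}\label{lem:growth}
For noiseless regression on dense data with $\eta\le b/L$, every order satisfies
$\|w_t-w_0\|^2\le C\eta s_t$ for all $t$. In particular $f(w_t)\le2f(w_0)+C\eta s_t$.
\end{lemma}

\subsection{Upper Bounds for the Expected Loss}
\begin{theorem}\label{thm:upper}
Suppose that each $f_i$ is convex and $\eta\le b/L$.
\begin{enumerate}
\item[(a)] For large $t$, $\E f(w_t)\le\exp(-c\sqrt{t/\log t})$. For noiseless regression on
dense data, $\E f(w_t)\le\exp(-c\sqrt t)$ for large $t$.
\item[(b)] If $d\le2$, or if $\eta b\ge3LR^2$, then there is $\bar s<\infty$ such that
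$s_\infty\le\bar s$ for every order, and
\[
\E f(w_t)\le\tfrac12LR^2(\bar s/b)^{d-1}e^{-\eta\mu t/\bar s}\qquad\text{for all }t .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Phi_t=\min_{z\in W}|w_t-z|_t^2$ and
$\tilde\Phi_t=\min_{z\in W}|w_t-z|_{t+1}^2\le\Phi_t$. Then $\Phi_0=R^2b^{1-d}$, and
Lemma~\ref{lem:fejer} gives
\begin{equation}\label{eq:Phi}
\Phi_{t+1}\le\tilde\Phi_t-2\eta f_{i_t}(w_t)/D_{t+1}.
\end{equation}
Also $D_{t+1}\tilde\Phi_t\le s_{t+1}\dist(w_t,W)^2\le2s_{t+1}f(w_t)/\mu$. Fix $h\ge b$. When
$f(w_t)>0$, we obtain
\[
\Phi_{t+1}\mathbf 1_{\{s_{t+1}\le h\}}\le\Phi_t\mathbf 1_{\{s_t\le h\}}
\left(1-\frac{\eta\mu}{h}\,\frac{f_{i_t}(w_t)}{f(w_t)}\right),
\]
where the last factor is non-negative because $f_i\le(L/\mu)f$ and $\eta L\le h$. When
$f(w_t)=0$, we have $\Phi_{t+1}=\Phi_t=0$. Taking expectations, iterating, and using
\eqref{eq:facts} and \eqref{eq:norms}, we conclude that
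\begin{equation}\label{eq:trunc}
\E\big[f(w_t)\mathbf 1_{\{s_t\le h\}}\big]\le\tfrac12LR^2(h/b)^{d-1}e^{-\eta\mu t/h}.
\end{equation}

(a) The complementary event contributes at most
$\frac L2(R+\eta\sqrt d\,t)^2\,\PP(s_\infty>h)$. Apply Theorem~\ref{thm:tail}, taking
$h=\eta\sqrt{t\log t}$ in general and $h=\eta\sqrt t$ for dense data.

(b) By \eqref{eq:trunc}, it is enough to bound $s_\infty$. Put $\Gamma=LR^2/(\eta b)$, so
that $L^2R^2\le\Gamma b^2$. Summing \eqref{eq:Phi} and using \eqref{eq:facts} yields, for
every order,
\begin{equation}\label{eq:sum}
\sum_{t\ge0}\frac{s_{t+1}^2-s_t^2}{D_{t+1}}\le\Gamma b^{2-d}.
\end{equation}
If $d=1$, the summand is at least $s_{t+1}-s_t$, so $s_\infty\le(1+\Gamma)b$.

If $d=2$, then $D_{t+1}\le s_{t+1}^2/2$. The ratios $\rho_t=s_{t+1}^2/s_t^2$ therefore
satisfy $\sum_t(1-1/\rho_t)\le\Gamma/2$. Moreover
$\|g_t\|^2\le L^2s_t\Phi_0\le\Gamma s_t^2$, so $\rho_t\le1+\Gamma$. As
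$\log\rho\le\rho(1-1/\rho)$, we get $\log(s_\infty^2/s_0^2)\le\Gamma(1+\Gamma)/2$.

Finally, let $d$ be arbitrary and $\Gamma\le\frac13$. We show by induction that
$V_t=s_t^2-s_0^2$ is at most $b^2$. The inequality of arithmetic and geometric means gives
$D_t\le b^d\exp(V_t/(2b^2))$. If $V_t\le b^2$, then
$\|g_t\|^2\le L^2\Phi_0D_t/b\le\sqrt e\,\Gamma b^2\le b^2$. Hence $D_{t+1}\le eb^d$, and
\eqref{eq:sum} gives $V_{t+1}\le e\Gamma b^2\le b^2$.
\end{proof}

\textbf{Remark.} When the entries of $H_t$ are comparable, \eqref{eq:sum} bounds a sum that
resembles $\int^{s_\infty}s^{1-d}\,ds$. For $d\ge3$ this integral converges at infinity,
which leaves room for an unbounded mirror. The next section shows that such mirrors occur.

\section{Unbounded Mirrors in Dimension at Least Three}
\begin{theorem}\label{thm:lower}
For each $d\ge3$ there are $c_d>0$ and finitely many non-empty open subsets of $\R^d$ with
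the following property. Call the data \emph{rich} if each of these sets contains some $x_i$.
For noiseless regression on rich data and any $\eta\le\min\{c_dR,R^2/b\}$, there is an order
along which $f(w_t)$ never vanishes and, for large $t$,
\[
\min_jH_{t,j}\ge c\,\eta t,\qquad f(w_t)\ge c\,\eta^2t .
\]
\end{theorem}

The order consists of rounds, each of which at least doubles the error. For a scale $r>0$
put $u=(w-w^*)/r$, $m=\eta H/r^2$, $\gamma=g/r$, and $\xi=\eta^2/r^2$. Then \eqref{eq:ada}
becomes
\begin{equation}\label{eq:scaled}
m_{k+1}^2=m_k^2+\xi\gamma_k^2,\qquad u_{k+1}=u_k-\xi\gamma_k/m_{k+1},
\end{equation}
and the sample $x$ produces $\gamma_k=\langle x,u_k\rangle x$. The scale enters only through
$\xi$, which is why finitely many samples can serve at all scales. Each round ends in the
open set
\[
\mathcal O=\big\{(u,m):\ \|u\|>2,\ \ \tfrac14\|u\|^2<m_j<\|u\|^2\text{ for all }j\big\}.
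\]

\begin{lemma}\label{lem:round}
For $d\ge3$ there are a finite set $\mathcal A\subset\R^d$ containing $\{\pm1\}^d$ and
constants $\delta\in(0,\frac14]$, $K\ge2$ such that the following holds. Let $\|u_0\|=1$,
$m_0\in(0,1]^d$, and $0<\xi\le\delta$. At step $k$ we choose $a_k\in\mathcal A$, knowing the
past, and \eqref{eq:scaled} is applied with an arbitrary $\gamma_k$ satisfying
\begin{equation}\label{eq:pert}
\|\gamma_k-\langle a_k,u_k\rangle a_k\|\le\delta .
\end{equation}
The choices can be made so that the state reaches $\mathcal O$ within $K/\xi$ steps. Up to
and including that time, $1/K\le\|u_k\|\le K$ and the path of $u$ has length at most $K$.
\end{lemma}

\begin{proof}
\emph{Step 1: a control system.} On $(\R^d\setminus\{0\})\times(0,\infty)^d$, associate with
$a\in\R^d$ the flow
\[
\dot u=-\gamma/m,\qquad\dot m=\gamma^2/(2m),\qquad\gamma=\langle a,u\rangle a .
\]
It exists for all positive times, since $m$ is non-decreasing and $u$ solves a linear
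equation with bounded coefficients. A \emph{program} runs finitely many of these flows in
succession. Write $y\rightsquigarrow y'$ if programs started at the state $y$ end arbitrarily
close to $y'$. This relation is closed in $y'$, and it is transitive by continuous dependence
on initial conditions. Define the energy $\mathcal E(u,m)=\sum_jm_ju_j^2$. Two moves are
available.

(i) \emph{If $v\ne0$ and $\mathcal E(v,m)\le\mathcal E(u,m)$, then
$(u,m)\rightsquigarrow(v,m)$.} Run $\zeta a$ for time $T/\zeta^2$. After a change of time,
this is the system $\dot u=-\gamma/m$, $\dot m=\zeta^2\gamma^2/(2m)$ on $[0,T]$, so $m$ is
frozen in the limit $\zeta\to0$. Use the inner product with weights $m$. With $a=mu$, the
frozen flow shrinks $u$ by any factor in $(0,1]$. For general $a$, as $T\to\infty$, it
projects $u$ orthogonally onto the hyperplane $\{\langle a,\cdot\rangle=0\}$. A sequence of
$N$ such projections rotates $u$ through an angle $\theta$ in any plane containing it, and
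multiplies its norm by $\cos^N(\theta/N)\to1$. Rotating and then shrinking proves (i).

(ii) \emph{If $u_j\ne0$ and $\beta\ge0$, then $(u,m)\rightsquigarrow(u,m+\beta e_j)$.} Run
$Me_j$ for time $T/M^4$. After a change of time, $\dot u_j=-u_j/(M^2m_j)$ and
$\frac{d}{dt}m_j^2=u_j^2$ on $[0,T]$, and nothing else moves. Let $M\to\infty$ and choose $T$
appropriately.

Now start from any state $(u,m)$ and take $\lambda$ large. For $j=1,\dots,d$ in turn, move
$u$ onto the $j$-th axis with unchanged energy by (i), and then raise $m_j$ to $\lambda^2/2$
by (ii). The $j$-th stage multiplies the energy by $\lambda^2/(2m_j)$, so the final energy is
\[
\mathcal E(u,m)\,\frac{(\lambda^2/2)^d}{m_1\cdots m_d}.
\]
The state $(\lambda e_1,\frac{\lambda^2}2\mathbf 1)\in\mathcal O$ has energy $\lambda^4/2$.
Because $2d>4$, this is smaller for large $\lambda$, and (i) leads to that state. Thus, from
every state, some program ends in $\mathcal O$.

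\emph{Step 2: discretization.} Let $T_0=64^{-2}d^{-3}$ and
\[
\mathcal K=\big\{(u,m):\ \tfrac12\le\|u\|\le2,\ \ \sqrt{T_0}/4\le m_j\le2
\text{ for all }j\big\}.
\]
For $y\in\mathcal K$, fix a program from $y$ into $\mathcal O$. Imitate each of its legs, of
duration $T$, by $\lceil T/\xi\rceil$ steps of \eqref{eq:scaled}. On a compact neighborhood
of the trajectory, these are Euler steps with an error $O(\xi^2+\xi\delta)$ each. By the
discrete Gronwall inequality, the iterates started at $y'$ stay within
$C_y(\|y'-y\|+\xi+\delta)$ of the trajectory and end that close to its endpoint, provided
this quantity is small. The conclusions of the lemma therefore hold for starting states in a
neighborhood of $y$, with constants $\delta$ and $K$ depending on $y$. Finitely many such
neighborhoods cover $\mathcal K$. Take the smallest $\delta$ and the largest $K$, and let
$\mathcal A$ consist of $\{\pm1\}^d$ and the vectors in these finitely many programs.

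\emph{Step 3: entering $\mathcal K$.} Decrease $\delta$ so that $\delta\le T_0$. Choose
$a\in\{\pm1\}^d$ with $\langle a,u_0\rangle=\|u_0\|_1\in[1,\sqrt d]$, and use it for
$N=\lceil T_0/\xi\rceil$ steps. Then $T_0\le N\xi\le2T_0$. While
$\|u_k-u_0\|_1\le\frac12$, we have $\frac14\le|\gamma_{k,j}|\le2\sqrt d$, and so
$m_{k+1,j}\ge\frac14\sqrt{(k+1)\xi}$. By induction, for all $k\le N$,
\[
\sum_{l<k}\|u_{l+1}-u_l\|_1\le\sum_{l<k}8d^{3/2}\sqrt{\frac{\xi}{l+1}}
\le16d^{3/2}\sqrt{2T_0}<\frac12 .
\]
Also $m_{N,j}^2\le1+8dT_0\le4$. Hence $(u_N,m_N)\in\mathcal K$. Continue with Step 2, and
enlarge $K$ to account for the first $N$ steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $c_d=\sqrt\delta$ and the open sets $\{x:\|xx^T-aa^T\|<\delta/(2K)\}$ for
$a\in\mathcal A$. For every unit vector $u$, some sign vector has $\langle a,u\rangle\ge1$,
and so some row of a rich data set has $\langle x_i,u\rangle\ne0$. Thus $W=\{w^*\}$.

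Round $\ell$ starts at a time $t_\ell$, with $t_0=0$, and uses the scale
$r_\ell=\|w_{t_\ell}-w^*\|$. Whenever Lemma~\ref{lem:round} calls for $a$, use a sample from
the corresponding open set. Since $\|u_k\|\le K$, condition \eqref{eq:pert} holds at each
step by induction, even with $\delta/2$ in place of $\delta$. The bound on $\eta$ gives the
hypotheses of the lemma in round $0$. Reaching $\mathcal O$ means that
\[
r_{\ell+1}>2r_\ell,\qquad\tfrac14r_{\ell+1}^2<\eta H_{t_{\ell+1},j}<r_{\ell+1}^2 ,
\]
which gives the hypotheses in the next round. Round $\ell$ takes at most $Kr_\ell^2/\eta^2$
steps, so $t_{\ell+1}\le2Kr_\ell^2/\eta^2$. For $\ell\ge1$ and $t_\ell\le t\le t_{\ell+1}$ we
conclude that
\[
H_{t,j}\ge\frac{r_\ell^2}{4\eta}\ge\frac{\eta t}{8K},\qquad
f(w_t)\ge\frac{\mu r_\ell^2}{2K^2}\ge\frac{\mu\eta^2t}{4K^3}.
\]
In round $0$ we have $f(w_t)\ge\mu R^2/(2K^2)>0$.
\end{proof}

\textbf{Remarks.} The growth rate in Theorem~\ref{thm:lower} is the largest possible for
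dense data with $\eta\le b/L$. Indeed, Lemma~\ref{lem:growth} gives
$s_{t+1}^2\le s_t^2+C(f(w_0)+\eta s_t)$, so $s_t$ and $f(w_t)$ are $O(t)$ for every order.

Richness is preserved by adding samples and by small perturbations. If the $x_i$ are drawn
independently from an everywhere positive density, such as a Gaussian, then the data are
dense almost surely. They are rich with probability at least $1-|\mathcal A|(1-p_0)^n$, where
$p_0>0$ is the smallest probability of one of the open sets.

\section{Corollaries for Noiseless Regression}
We now combine the upper and lower bounds.

\textbf{The exact rate.} The following is our main result.

\begin{corollary}\label{cor:rate}
Consider noiseless regression on dense, rich data in dimension $d\ge3$. There are constants
$c,C>0$, depending only on the data, such that for all $w_0\ne w^*$, $b>0$, and
$\eta\le\min\{b/L,\,c_dR,\,R^2/b\}$:
\begin{enumerate}
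\item[(a)] $e^{-C\sqrt t}\le\E f(w_t)\le e^{-c\sqrt t}$ for large $t$;
\item[(b)] $e^{-Ch}\le\PP(s_\infty>\eta h)\le e^{-ch}$ for large $h$;
\item[(c)] for small $p$ and all $0<\varepsilon\le p$, the first $t$ with
$\PP(f(w_t)>\varepsilon)\le p$ lies between $c\log\frac1\varepsilon\log\frac1p$ and
$C\log\frac1\varepsilon\log\frac1p$.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds in (a) and (b) are Theorems \ref{thm:upper}(a) and \ref{thm:tail}(b). For
(c), choose $h=C\log\frac1p$ with $\PP(s_\infty>\eta h)\le p/2$, and take
$t=\lceil(3h/\mu)\log\frac1\varepsilon\rceil$. By \eqref{eq:trunc} and Markov's inequality,
for small $p$,
\[
\PP(f(w_t)>\varepsilon,\ s_t\le\eta h)\le\tfrac12LR^2(\eta h/b)^{d-1}\varepsilon^2\le p/2 .
\]

For the lower bounds, let $B_T$ be the event that the first $T$ indices follow the order of
Theorem~\ref{thm:lower}. It has probability $n^{-T}$. For large $T$, that theorem and
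Lemma~\ref{lem:slow} show that on $B_T$,
\[
s_\infty\ge c\eta T\qquad\text{and}\qquad f(w_t)\ge e^{-Ct/T}\quad\text{for all }t\ge T .
\]
Take $T=\lceil\sqrt t\rceil$ for (a) and $T=\lceil2h/c\rceil$ for (b). For (c) take
$T=\lfloor\log\frac1p/(2\log n)\rfloor$, so that $\PP(B_T)>p$. On $B_T$ the loss exceeds
$\varepsilon$ whenever $T\le t<(T/C)\log\frac1\varepsilon$. It also does so for $t<T$ if $p$
is small, because the loss has a positive infimum along the chosen order.
\end{proof}

\textbf{Remark.} Corollary~\ref{cor:rate} does not conflict with \cite[Theorem 3]{RBU}, which
concerns a fixed mirror. It shows that the conclusion of that theorem, linear convergence in
expectation for all small fixed learning rates, does not extend to Adagrad. The slow rate
comes from rare runs, so it is also compatible with the linear convergence that \cite{RBU}
observe experimentally. When $3L^2R^2\le b^2$, Theorem~\ref{thm:upper}(b) gives linear
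convergence at $\eta=b/L$. In that case \emph{lowering} the learning rate destroys linear
convergence.

\textbf{A bounded mirror is necessary.} For dense data, a uniform $\alpha_u$ exactly
characterizes linear convergence.

\begin{corollary}
For noiseless regression on dense data with $\eta\le b/(2L)$, the expected loss decays
geometrically if and only if $s_\infty$ is bounded uniformly over all orders.
\end{corollary}
\begin{proof}
Sufficiency follows from \eqref{eq:trunc}. Suppose that there is no uniform bound. By
\eqref{eq:dense}, for every $h\ge b$ some order has $\min_jH_{T,j}\ge h$ at some time $T$.
Lemma~\ref{lem:slow}, applied at time $0$, shows that $f(w_T)>0$. Applied at time $T$, it
gives $\liminf_t\frac1t\log\E f(w_t)\ge-4\eta L/h$. Let $h\to\infty$.
\end{proof}

\textbf{Over-parameterized regression.} Rich data have at least as many samples as features,
but the same rate occurs with fewer. The proof is in Appendix~\ref{app:over}.

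\begin{corollary}\label{cor:over}
There is $n$ such that, for every $d\ge n+3$, some noiseless regression problem with $n$
linearly independent samples in $\R^d$ and some $w_0$ satisfy
$\E f(w_t)=\exp(-\Theta(\sqrt t))$ for each $b>0$ and all sufficiently small $\eta$.
\end{corollary}

\section{Linear Convergence with an Increasing Learning Rate}
For full gradients, \cite[Corollary 1]{RBU} prescribes the increasing learning rate
$\min_jH_{t+1,j}/L$. We show that a small multiple of it removes the obstruction found above.
Convexity is not needed.

\begin{theorem}\label{thm:increasing}
Suppose that $f_i(w)=\ell_i(\langle x_i,w\rangle)$ with dense data, and replace $\eta$ in
\eqref{eq:ada} by $\eta_t=\omega\min_jH_{t+1,j}$. There is $\omega_0>0$, depending only on
$n,L,\mu,\chi$, such that for all $0<\omega\le\omega_0$, all $b>0$, and all $w_0$,
\[
\E f(w_t)=O\big(e^{-\omega\mu t/\chi}\big).
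\]
\end{theorem}

\begin{proof}
The bound \eqref{eq:dense} still holds. The update is $w_{t+1}=w_t-\omega P_{t+1}g_t$, where
$P_t=(\min_jH_{t,j})/H_t\in[1/\chi,1]^d$. Put $\vartheta=1-s_t/s_{t+1}$. For each $j$,
\[
0\le1-\frac{H_{t,j}}{H_{t+1,j}}\le\frac{g_{t,j}^2}{H_{t+1,j}^2}
\le\chi^2\Big(1-\frac{s_t^2}{s_{t+1}^2}\Big)\le2\chi^2\vartheta .
\]
The same bound follows for the ratio of the smallest entries. Thus $P_{t,j}$ and $P_{t+1,j}$
both exceed $(\min_kH_{t,k})/H_{t+1,j}$ by an amount in $[0,2\chi^2\vartheta]$, and
$\|P_{t+1}-P_t\|_\infty\le2\chi^2\vartheta$.

If $f(w_t)=0$, the iteration has stopped. Otherwise, smoothness and
$\|g_t\|^2,\|\nabla f(w_t)\|^2\le2nLf(w_t)$ give
\[
\frac{f(w_{t+1})}{f(w_t)}\le X+C\omega\vartheta,\qquad X=1-\omega Y+C\omega^2,\qquad
Y=\frac{\langle\nabla f(w_t),P_tg_t\rangle}{f(w_t)} .
\]
Here $|Y|\le2nL$ and $\E_tY\ge2\mu/\chi$. For small $\omega$ we have
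$X\ge\frac12\ge C\omega$. The quantity $Z_t=f(w_t)/s_t$ therefore satisfies
\[
0\le Z_{t+1}\le(1-\vartheta)(X+C\omega\vartheta)Z_t\le XZ_t .
\]
For small $\omega$ we also have $\E_tX^2\le1-2\omega\mu/\chi$, and so
$\|Z_t\|_{L^2}\le Z_0e^{-\omega\mu t/\chi}$. Next,
$s_{t+1}-s_t\le\|g_t\|^2/(2s_t)\le nLZ_t$, which shows that $\|s_\infty\|_{L^2}<\infty$. The
Cauchy-Schwarz inequality now gives $\E f(w_t)\le\|s_\infty\|_{L^2}\|Z_t\|_{L^2}$.
\end{proof}

\section{Conclusion}
We asked whether the mirror of stochastic Adagrad obeys the uniform bound that a PL-based
analysis requires. For convex losses and small fixed learning rates, it does in dimensions
one and two. From dimension three on it fails for typical large regression problems, where
the mirror has an exponential tail and the expected loss is $\exp(-\Theta(\sqrt t))$. On these
problems, letting the learning rate grow with the mirror restores linear convergence.

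Two points remain open. We have not determined whether the factor $\sqrt{\log t}$ in
Theorem~\ref{thm:upper}(a) is needed for general convex losses. Also, Lemma~\ref{lem:round}
uses compactness, so we give no explicit value for the number of samples that makes a data
set rich, or for the time at which rare runs begin to dominate the expectation.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

In Appendices \ref{app:growth} and \ref{app:tail} we take $\eta=1$. This loses no generality.
The pair $(w_t/\eta,H_t/\eta)$ follows \eqref{eq:ada} with learning rate $1$ for the losses
$\eta^{-2}f_i(\eta\,\cdot)$, and these have the same $L$, $\mu$, and $x_i$. The condition
$\eta\le b/L$ becomes $b\ge L$.

\subsection{Proof of Lemma~\ref{lem:growth}}\label{app:growth}
For $S=2^ks_0$ with $k\ge0$, call the set of times with $S\le s_t<2S$ an \emph{epoch}. Let
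$t_1\le t_2$ lie in one epoch. The steps between these times satisfy
$\sum\|g_t\|^2\le4S^2$. For $I\subseteq[n]$, let $Q_I$ be the total length of those steps
whose sample is not in $I$. We prove by induction on $|I|$, for all such $t_1,t_2$, that
\begin{equation}\label{eq:claim}
\|w_{t_2}-w_{t_1}\|\le C(\sqrt S+Q_I).
\end{equation}
The constant grows at each of the $n$ stages of the induction. For $I=\emptyset$,
\eqref{eq:claim} is the triangle inequality.

Let $I\ne\emptyset$, and let $\varrho=\max_{i\in I}|\langle x_i,w_{t_1}-w^*\rangle|$ be
attained at $i^*$. Using the pseudoinverse of the rows in $I$, choose $z$ with $f_i(z)=0$ for
all $i\in I$ and $\|w_{t_1}-z\|\le C\varrho$. By Lemma~\ref{lem:fejer} and \eqref{eq:norms},
$|w_t-z|_t$ does not increase in a step with sample in $I$. In any other step it increases by
at most $|w_{t+1}-w_t|_{t+1}$. By \eqref{eq:dense} and \eqref{eq:norms}, all the norms in the
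epoch are within a factor $C$ of $S^{(1-d)/2}\|\cdot\|$. Hence
\begin{equation}\label{eq:rho}
\|w_{t_2}-w_{t_1}\|\le C(\varrho+Q_I).
\end{equation}
This proves \eqref{eq:claim} if $\varrho\le\sqrt S$, so assume $\varrho>\sqrt S$.

Let $t'$ be the first time in $[t_1,t_2]$ with $\|w_{t'}-w_{t_1}\|\ge\varrho/(2\sqrt L)$, and
let $t'=t_2$ if there is none. For $t_1\le t<t'$, the residual of sample $i^*$ is at least
$\varrho/2$ in absolute value. A step that uses $i^*$ then has $\|g_t\|\ge c\varrho$, so its
length is at most $\chi\|g_t\|/S\le C\|g_t\|^2/(\varrho S)$. These steps have total length at
most $CS/\varrho\le C\sqrt S$. The induction hypothesis for $I\setminus\{i^*\}$ on $[t_1,t']$
gives
\[
\|w_{t'}-w_{t_1}\|\le C(\sqrt S+Q_I).
\]
If $t'=t_2$, this is \eqref{eq:claim}. Otherwise it shows that $\varrho\le C(\sqrt S+Q_I)$,
and \eqref{eq:claim} follows from \eqref{eq:rho}.

With $I=[n]$, we see that the displacement within an epoch is at most $C\sqrt S$. The step
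that leaves the epoch has length at most $\sqrt d\le C\sqrt S$, because $S\ge b\ge L$. Summing
the geometric series over the epochs with $S\le s_t$ gives $\|w_t-w_0\|\le C\sqrt{s_t}$. The
bound on the loss follows from $f(w_t)\le2f(w_0)+L\|w_t-w_0\|^2$. \qed

\subsection{Proof of Theorem~\ref{thm:tail}}\label{app:tail}
We need an exponential inequality that imposes no bound on the increments.

\begin{lemma}\label{lem:exp}
If $y_1+\dots+y_n\le0$, then $\frac1n\sum_i\exp(y_i-ny_i^2)\le1$.
\end{lemma}
\begin{proof}
If all $y_i\ge-\frac12$, use $e^{y-y^2}\le1+y$. Otherwise one term is at most $e^{-1/2}$, and
every other term is at most $e^{1/(4n)}\le1+\frac1{3n}$. The sum is then at most
$n-1+\frac13+e^{-1/2}<n$.
\end{proof}

\emph{One step.} Let $\beta=\mu/(2L)\le\frac12$, $\Psi_t=f(w_t)+\beta s_t$, and
\begin{equation}\label{eq:q}
q_t=\|w_{t+1}-w_t\|^2=\sum_j\Big(1-\frac{H_{t,j}^2}{H_{t+1,j}^2}\Big)
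\le\min\Big\{d,\ 2\log\frac{D_{t+1}}{D_t}\Big\}.
\end{equation}
We drop the index $t$ and mark time $t+1$ by a prime. Put $\bar g=\nabla f(w_t)$ and
$\sigma=\sqrt{2nLf(w_t)}$, so that $\|g\|,\|\bar g\|\le\sigma$. The vector with entries
$A_j=(H_j^2+\sigma^2)^{1/2}$ does not depend on $i_t$, and
\[
\sigma\le A_j\le s+\sigma,\qquad0\le\frac1{H_j'}-\frac1{A_j}\le\frac{\sigma}{H_j'A_j}.
\]
By Young's inequality,
\[
-\frac{\bar g_jg_j}{H_j'}\le-\frac{\bar g_jg_j}{A_j}+\frac{\bar g_j^2}{2A_j}
+\frac\sigma2\,\frac{g_j^2}{H_j'^2}.
\]
Sum over $j$ and take expectations. Smoothness and the \PLs{} inequality give
\[
\E_tf'-f\le-\frac{\mu f}{s+\sigma}+\frac{\sigma+L}2\,\E_tq .
\]
Since $s\le s'\le s+\sigma$ and $\|g\|^2/s'^2\le q$, we also have
\[
s'-s\le\frac{\|g\|^2}{s'}\le\frac{\|g\|^2}{s+\sigma}+\sigma q .
\]
Using $\E_t\|g\|^2\le2Lf$, we obtain $\E_t\Psi'-\Psi\le(\sigma+L/2)\E_tq$. In addition,
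$|f'-f|\le\sigma\sqrt q+Lq/2$ and $s'-s\le\sigma\sqrt q$.

Consequently there are constants $C_1,C_2$ such that, whenever $h\ge1$ and $\Psi_t\le h$, the
variable $y_t=\Psi_{t+1}-\Psi_t-C_1\sqrt h\,q_t$ satisfies
\begin{equation}\label{eq:y}
\E_ty_t\le0,\qquad y_t^2\le C_2hq_t,\qquad\text{and also}\qquad
|\Psi_{t+1}-\Psi_t|\le C_2\sqrt h .
\end{equation}

\emph{Crossing a level.} Let $h$ be large. Let $\tau_0$ and $\tau$ be the first times at which
$\Psi_t$ exceeds $h/3$ and $h$, respectively. On $\{\tau<\infty\}$, \eqref{eq:y} gives
$\Psi_{\tau_0}\le h/2$ and $s_\tau\le2h/\beta$. Suppose that on this event
$\sum_{\tau_0\le t<\tau}q_t\le\Lambda$, for a deterministic $\Lambda\le\sqrt h/(4C_1)$. Then on
this event
\[
\sum_{\tau_0\le t<\tau}y_t\ge\frac h4,\qquad\sum_{\tau_0\le t<\tau}y_t^2\le C_2h\Lambda .
\]
For $\theta>0$, Lemma~\ref{lem:exp} shows that
\[
M_k=\exp\Big(\sum_{t<k}\mathbf 1_{\{\tau_0\le t<\tau\}}(\theta y_t-n\theta^2y_t^2)\Big)
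\]
is a non-negative supermartingale with $M_0=1$. The maximal inequality with
$\theta=1/(8nC_2\Lambda)$ yields
\begin{equation}\label{eq:cross}
\PP(\tau<\infty)\le\exp\Big(-\frac{\theta h}4+nC_2\theta^2h\Lambda\Big)
=\exp\Big(-\frac{h}{64nC_2\Lambda}\Big).
\end{equation}

\emph{Choosing $\Lambda$.} In general, \eqref{eq:q} bounds the sum of the $q_t$ by
$2d\log(2h/(\beta b))$, so $\Lambda=3d\log h$ is admissible for large $h$. In case (b),
Lemma~\ref{lem:growth} gives $h/3<\Psi_{\tau_0}\le2f(w_0)+Cs_{\tau_0}$, and so
$s_{\tau_0}\ge ch$ for large $h$. By \eqref{eq:q} and \eqref{eq:dense}, the sum is then at most
$2d\log(\chi s_\tau/s_{\tau_0})\le C$, so a constant $\Lambda$ is admissible.

Each of the events $\{s_\infty>h/\beta\}$ and $\{\sup_tf(w_t)>h\}$ implies $\tau<\infty$. Thus
\eqref{eq:cross} proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:over}}\label{app:over}
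Fix dense, rich data $x_1,\dots,x_n\in\R^3$ and linearly independent
$v_1,\dots,v_n\in[1,2]^{d-3}$. For a small $\nu>0$, use the rows $(x_i,\nu v_i)$. They are
dense and linearly independent. Let $w^*=0$ and $w_0=e_1$. Then $f(w_0)>0$, and the upper bound
is Theorem~\ref{thm:upper}(a).

For the lower bound, run the rounds of Theorem~\ref{thm:lower} on the first three coordinates,
with $r_\ell$ the norm of those coordinates of $w_{t_\ell}$. We must check \eqref{eq:pert}. In
this paragraph the constants do not depend on $\nu$. For $j>3$ we have
$c\nu|g_{t,1}|\le|g_{t,j}|\le C\nu|g_{t,1}|$. For small $\nu$ this gives
$H_{t,j}\ge c\nu H_{t,1}$, and hence
\[
|w_{t+1,j}-w_{t,j}|\le C|w_{t+1,1}-w_{t,1}| .
\]
Suppose that \eqref{eq:pert} has held before some time in round $\ell$. The first three
coordinates have then traveled a distance of at most $2Kr_\ell$, so the other coordinates have
norm at most $Cr_\ell$. Through the residual, they change $\gamma_k$ by at most $C\nu$. Fix
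$\nu$ with $C\nu\le\delta/2$. Then \eqref{eq:pert} holds at the current step, and by induction
it holds at every step.

We obtain an order with $s_T\ge\eta T/(8K)$ for large $T$, and so $\min_jH_{T,j}\ge c\eta T$ by
\eqref{eq:dense}. For $\eta\le b/(2L)$, Lemma~\ref{lem:slow} at time $0$ gives
$\dist(w_T,W)\ge2^{-T}R$. Applying the lemma again at time $T$ gives
\[
\E f(w_t)\ge cR^2(4n)^{-T}e^{-Ct/T}\qquad(t\ge T).
\]
Taking $T=\lceil\sqrt t\rceil$ completes the proof. \qed

\end{document}
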